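# A One-Nat Threshold for Clipping Future KL Costs in Off-Policy RLVR

Claude

*Autonomous unpublished manuscript*

## Abstract

In reinforcement learning with verifiable rewards (RLVR), token-wise importance weighting with future KL credit targets the Gibbs policy, so a solved proximal round adds $1/\beta$ to the log-odds of success. The implemented update first clips each token's log-ratio cost to $[-\epsilon_F,\epsilon_F]$, and its existing guarantees apply only when this clip never acts. We determine what a round achieves when it does. We prove that the tabular population flow approaches a set of policies given by a backward recursion. With on-policy or boundedly stale data, the worst-case gain in success log-odds is $\alpha/\beta+O(1)$ as $\beta\to0$, where $\int_0^{\epsilon_F}e^{-\alpha x}dx=1$. The lower bound $\alpha/\beta$ holds for every $\beta$ and every response length. A round is therefore guaranteed not to lower the reward, for all $\beta$, exactly when $\epsilon_F\ge1$. At the recommended setting $\beta=0.3$, $\epsilon_F=0.05$, one solved round can take success from above $98\%$ to below $0.1\%$ on responses of at most 248 binary tokens. We also find the sharp constant for smooth and asymmetric cost bounds. Finally, we show that the failure needs both sides of the clip. Clipping only from above, at any level $\epsilon_F\le1/\beta$, gives a target that is independent of the behavior policy and gains at least $\epsilon_F$ in log-odds per round.

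## 1 Introduction

Off-policy RLVR trains a policy on responses generated by its earlier versions. Bai, Yao, and Zhang (2026) show that one importance ratio per token suffices for this purpose, provided each token is charged all current and future log-ratio costs against a frozen reference. For tabular policies, their update converges to the Gibbs policy under any behavior with persistent coverage. Each solved round multiplies the odds of a correct response by $e^{1/\beta}$.

Their practical method, *Proximal KL*, clips each cost at $\pm\epsilon_F$ before summing. Their analysis covers this step only when the clip is inactive. In the recommended configuration, the clip is at $0.05$, while the Gibbs policy can require token log ratios close to $1/\beta\approx3.3$. We ask where the clipped update goes, and how tight the clip can be before a round stops improving the reward.

A small calculation suggests that the bias can be harmful. Move probability $\eta$ to a token that is very rare under the reference. That token pays the clipped cost $\epsilon_F$, and the other tokens pay about $-\eta$. The expected cost is about $\eta(\epsilon_F-1)$, so a clip below one nat pays the learner to leave the reference. Future credit passes these payments to earlier tokens, where they compete with the verifier. We quantify this competition over arbitrarily long responses.

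**Contributions.** We prove convergence of the population flow for a general class of bounded costs, including limits that eliminate tokens (Theorem 1). We determine the worst-case progress of a clipped round up to an additive constant, which gives the threshold $\epsilon_F=1$ (Theorem 2). We extend the sharp leading constant to the whole class of costs and show that smoothing the clip cannot lower the threshold (Theorem 3). We characterize the costs whose target is independent of the behavior policy and prove that one-sided clipping always makes progress (Theorem 4). To our knowledge, these are the first guarantees and counterexamples for future KL credit with an active cost bound.

## 2 Related Work

**Proximal updates.** Future KL credit comes from differentiating a response-level KL penalty (Yao et al., 2026). Its off-policy validity rests on soft path consistency (Nachum et al., 2017). Bai, Yao, and Zhang (2026) use that identity and backward induction to identify the stationary policy and prove tabular convergence. Our induction follows theirs, and their paper is the closest prior work. Cao, Yuan, and Xie (2026) give necessary conditions for trajectory-level updates to keep the optimal policy stationary, using the exact logarithm. Bai, Ye, et al. (2026) prove one-round improvement for a different update, with divergence penalties and token ratios confined to an interval, and also consider one-sided cutoffs.

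**Bounded log-policy terms.** Munchausen RL clips a log-policy reward bonus (Vieillard et al., 2020). Iwaki (2025) studies bounding functions similar to ours inside a value backup and gives sufficient conditions for convergence. There the policy step remains an exact softmax. In distillation, Wang et al. (2026) truncate or compress token log ratios. Huang et al. (2026) and Hossain et al. (2026) show that pointwise clipping of a forward KL loss can reverse the update at a position. The failure we study is different: each position responds correctly to its credit, but the credit accumulated from later positions misranks the continuations.

**Proof techniques.** Our equilibrium at one history is a Wardrop equilibrium, with the potential of Beckmann et al. (1956). Its convergence proof combines a standard Lyapunov argument (Benaïm, 1999) with conservation of the logit sum, as used by Agarwal et al. (2021). Our exponential test functions adapt Lundberg's method from ruin theory (Asmussen and Albrecher, 2010). All facts that we need are proved below.

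## 3 Setup and Proximal Update

Tabular logits decouple prompts, so we fix one prompt. Let $h_i$ be the history before token $a_i$, let $\pi_k$ be the frozen reference, and write
$$
\ell_i=\log\frac{\pi_\theta(a_i\mid h_i)}{\pi_k(a_i\mid h_i)},\qquad S(\pi)=\Pr_\pi(R=1),\qquad \Lambda=1/\beta .
$$
For a cost function $c$, a behavior policy $q$, and a history-only baseline $b$, the expected token-wise update is
$$
M_q(\theta)=\mathbb E_q\sum_i\frac{\pi_\theta(a_i\mid h_i)}{q(a_i\mid h_i)}\Big(R-b(h_i)-\beta\sum_{j\ge i}c(\ell_j)\Big)\nabla_\theta\log\pi_\theta(a_i\mid h_i). \tag{1}
$$
The choice $c(\ell)=\ell$ is the field analyzed by Bai, Yao, and Zhang. We make three assumptions.

**(A1) Finite supported model.** The generation tree is finite, and each leaf has a reward $R\in\{0,1\}$. The reference and behavior policies have full support, and $0<S(\pi_k)<1$.

**(A2) Tabular population flow.** Each history has its own softmax logits. They follow a global absolutely continuous solution of $\dot\theta=M_{q_t}(\theta)$ with $\pi_{\theta(0)}=\pi_k$.

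**(A3) Bounded cost.** The function $c$ is bounded, nondecreasing, 1-Lipschitz, and $C^2$ near zero, with $c(0)=0$ and $c'(0)=1$. We put $\epsilon_-=-c(-\infty)$ and $\epsilon_+=c(+\infty)$.

We consider three sampling regimes.

- *Lagged:* $q_t=\pi_{\theta(t')}$, where $t'\in[\max(0,t-D),t]$ depends measurably on $t$ and $D<\infty$. This includes on-policy sampling and periodic rollout refresh.
- *Frozen:* $q_t=q$ is any fixed policy.
- *Reference:* the frozen case $q=\pi_k$.

In the frozen and on-policy cases, the field is bounded and Lipschitz, so the solution in (A2) exists and is unique.

An *output* of the round is a limit point $\pi$ of $\pi_{\theta(t)}$ as $t\to\infty$. Its *gain* is $\operatorname{logit}S(\pi)-\operatorname{logit}S(\pi_k)$. For fixed $c$ and $\beta$, let $\Gamma_{\rm lag}$, $\Gamma_{\rm frozen}$, and $\Gamma_{\rm ref}$ be the infimum of the gain over all tasks, references, behaviors in the named regime, and outputs. For the unclipped cost, the gain is $1/\beta$.

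## 4 Algorithm

**Symmetric clip.** With the full future tail, Proximal KL uses
$$
c(\ell)=\operatorname{clip}(\ell,-\epsilon_F,\epsilon_F). \tag{2}
$$
Assumption (A3) also allows unequal bounds and smooth versions such as $\epsilon_F\tanh(\ell/\epsilon_F)$.

**One-sided clips.** For $0<\epsilon_F\le1/\beta$, define
$$
c_{\rm up}(\ell)=\operatorname{clip}(\ell,-1/\beta,\epsilon_F),\qquad c_{\rm low}(\ell)=\operatorname{clip}(\ell,-\epsilon_F,1/\beta). \tag{3}
$$
We call these one-sided because the bound of size $1/\beta$ turns out never to be active at an output. It still keeps each token's penalty $\beta c$ at most one in absolute value during training. Our results support replacing (2) by $c_{\rm up}$, which changes one constant in the algorithm.

## 5 Theoretical Guarantees

We first identify the outputs. At one history, let $r$ be the reference token distribution and let $y_a$ be the value of the child reached by token $a$. For a distribution $p$, set
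$$
G_a(p)=y_a-c\big(\log(p_a/r_a)\big),
$$
with $\log0=-\infty$. Call $p$ a *local equilibrium* with *level* $\lambda$ if $G_a(p)\le\lambda$ for all $a$, with equality whenever $p_a>0$. The *slack* of token $a$ is $s_a=\lambda-G_a(p)$. Local equilibria exist and all have the same level and slacks (Lemma A.1).

Define $v=\Lambda R$ at the leaves. Using $y_a=v(ha)$ at history $h$, define
$$
v(h)=\lambda\quad\text{(lagged)},\qquad v(h)=\lambda-\sum_aq(a\mid h)\,s_a\quad\text{(frozen)}. \tag{4}
$$
An *equilibrium policy* is a local equilibrium at every history.

**Theorem 1 (Limit of a round).** *Assume (A1) through (A3), with lagged or frozen sampling. Every output is an equilibrium policy, and $0\le v\le\Lambda$.*

The proof is in Appendix A. Bounded costs can drive token probabilities to zero, so lagged sampling need not satisfy a uniform coverage bound. We show that it nevertheless visits every history for infinite total time.

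**Theorem 2 (Sharp gain under symmetric clipping).** *Use the cost (2), and let $\alpha$ be the unique real solution of*
$$
\int_0^{\epsilon_F}e^{-\alpha x}\,dx=1. \tag{5}
$$

*(a) For every $\beta$, $\Gamma_{\rm lag}\ge\alpha/\beta$. As $\beta\to0$,*
$$
\Gamma_{\rm lag}\le\alpha/\beta+4|\alpha|\epsilon_F+o(1).
$$

*(b) For every $\beta$, $\Gamma_{\rm ref}\ge\min(\alpha,0)/\beta$. As $\beta\to0$, $\beta\,\Gamma_{\rm ref}\to\min(\alpha,0)$.*

*(c) If $\beta\epsilon_F<1/4$, then $\Gamma_{\rm frozen}=-\infty$.*

*In particular, under lagged or reference sampling, no round lowers the success probability, for any task and any $\beta$, if and only if $\epsilon_F\ge1$.*

Thus clipping multiplies the guaranteed gain of a lagged round by $\alpha$.

| $\epsilon_F$ | 0.05 | 1 | 2 | 3 | $\to\infty$ |
|---|---|---|---|---|---|
| $\alpha$ (rounded) | $-90.3$ | $0$ | $0.80$ | $0.94$ | $\to1$ |

The upper bound in (a) uses binary trees and holds for every lag, including zero. Fresher data therefore do not remove the failure. Parts (b) and (c) show that clipping also makes the outcome depend on the sampler.

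To treat general costs, let $u_\mu(y)=\int_0^ye^{\mu x}dx$ and define
$$
\begin{aligned}
\alpha_-&=\max\{\mu:\ u_\mu(c(\ell))\le e^{\ell}-1\text{ for all }\ell\},\\
\alpha_+&=\max\{\nu:\ u_\nu(-c(\ell))\le e^{-\ell}-1\text{ for all }\ell\}.
\end{aligned} \tag{6}
$$
Both maxima exist (Lemma B.1). Put $\gamma(\mu,\nu)=\min(\mu,\nu)$ if $\mu\nu\ge0$, and $\gamma(\mu,\nu)=\min(\mu+\nu,0)$ otherwise.

**Theorem 3 (General bounded costs).** *For any cost satisfying (A3) and every $\beta$,*
$$
\beta\,\Gamma_{\rm lag}\ge\gamma(\alpha_-,\alpha_+),\qquad \beta\,\Gamma_{\rm ref}\ge\gamma\big(\min(\alpha_-,0),\alpha_+\big).
$$
*In each inequality, the left side converges to the right side as $\beta\to0$. Moreover, $\Gamma_{\rm frozen}=-\infty$ whenever $\beta(\epsilon_-+\epsilon_+)<1/2$.*

*Consequently, $\Gamma_{\rm lag}\ge0$ for all $\beta$ if and only if $\alpha_-+\alpha_+\ge0$. This condition requires $\epsilon_-+\epsilon_+\ge2$.*

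Appendix B proves the lower bounds, and Appendix C gives matching constructions. By the last statement, no cost in this class guarantees improvement for all $\beta$ with a narrower range than the hard clip at $\pm1$. One side of the range can, however, be arbitrarily tight if the other side grows with $1/\beta$.

**Theorem 4 (Behavior independence and one-sided clipping).**

*(a) Suppose $\beta\epsilon_-\ge1$. The equilibrium policies have full support and do not depend on the behavior policy. For every $q$, they are exactly the policies at which (1) vanishes. They contain all outputs under any measurable behavior schedule whose visit probabilities satisfy $\int_0^\infty d_t(h)\,dt=\infty$ at every history.*

*If instead $\beta\epsilon_-<1$, there is a task of depth two on which two frozen behaviors have disjoint sets of outputs.*

*(b) For $c_{\rm up}$, every output under any schedule as in (a) has gain at least $\epsilon_F$.*

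*(c) For $c_{\rm low}$, every output under lagged sampling has gain at least $\epsilon_F$.*

The proof is in Appendix D. Part (a) shows that behavior independence does not depend on the logarithmic form of the cost. It requires only that the cost can fall far enough to offset one unit of reward.

**Reference refreshes.** With $c_{\rm up}$, each output has full support and can serve as the next reference. After $K$ solved rounds,
$$
\operatorname{logit}S(\pi_K)\ge\operatorname{logit}S(\pi_0)+K\epsilon_F .
$$
Success $1-\varepsilon$ therefore takes at most $\lceil\epsilon_F^{-1}\log(1/(\varepsilon S(\pi_0)))\rceil$ rounds, whatever the response length or staleness.

## 6 An Instance at the Working Default

For $\beta=0.3$ and $\epsilon_F=0.05$, Equation (5) gives $-90.3<\alpha<-90.2$. Theorem 2(a) and the finite-$\beta$ bound (C.2) then give
$$
-301\le\Gamma_{\rm lag}\le-282 .
$$
In the worst case, one clipped round undoes more than eighty unclipped rounds. A large loss already occurs on short responses.

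**Proposition 5 (Collapse in one round).** *Use (2) with $\beta=0.3$ and $\epsilon_F=0.05$. For lagged sampling, and also for reference sampling, there is a binary tree of depth at most 248 with $S(\pi_k)>0.98$ on which every output has $S(\pi)<0.001$.*

The construction is in Appendix C.4. The first token chooses between two branches. In the first branch, the learner usually succeeds and pays $0.52$ in clipped costs, for a return of $0.48$. In the second, it usually fails, but its clipped costs sum to $-0.52$, for a return of $0.52$. The first token's own cost can offset a gap of at most $2\beta\epsilon_F=0.03$. All probability therefore moves to the failing branch.

## 7 Conclusion

Bounding future KL costs changes the proximal target in a way that can be quantified sharply. Under lagged sampling, a symmetric clip scales the guaranteed log-odds gain by the root of (5), which changes sign at one nat. Clipping only from above restores behavior independence and guarantees progress at every clip level.

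These are worst-case results for tabular population updates with raw rewards, the full future tail, and rounds run to their limit. We give no convergence rate within a round. The results do not contradict the experiments of Bai, Yao, and Zhang, whose rounds contain few optimizer steps. They show that solving the clipped round more accurately can make it harmful. The effect of $c_{\rm up}$ on sampling variance remains to be tested.

## Appendix A. Population Convergence with Bounded Costs

### A.1 One history

Fix $r$ and $y$. Define
$$
\bar G(p)=\sum_ap_aG_a(p),\qquad X_a(p)=p_a\big(G_a(p)-\bar G(p)\big),
$$
$$
\Phi(p)=\sum_a\int_0^{p_a}\big(y_a-c(\log(x/r_a))\big)\,dx .
$$
The potential $\Phi$ is concave, with continuous gradient $G$ on the closed simplex. Call $p$ a *rest point* if $X(p)=0$, that is, if $G(p)$ is constant on the support of $p$.

**Lemma A.1 (Local equilibria).** *Local equilibria exist and share one vector $G$ and one level $\lambda\in[\min_ay_a,\max_ay_a]$. The triple $(\Phi,G,\bar G)$ takes finitely many values on the rest points.*

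*Proof.* Any maximizer of $\Phi$ is a local equilibrium. For any $p,p'$, monotonicity of $c$ makes each term of
$$
\sum_a(p_a-p'_a)\big(G_a(p)-G_a(p')\big)
$$
nonpositive. The sum is nonnegative if $p,p'$ are both equilibria, or are rest points with the same support. In these cases each term vanishes, so $G(p)=G(p')$. By monotonicity, $G$ is constant on the segment between them. Hence $\Phi(p)-\Phi(p')=\bar G(p)-\bar G(p')=0$. There are only finitely many supports.

Finally, a token with $p_a\ge r_a$ gives $\lambda=G_a\le y_a$. A token with $p_a\le r_a$ gives $\lambda\ge G_a\ge y_a$. ∎

**Lemma A.2 (Perturbed softmax flow).** *Let $y(t)$ be bounded and measurable. Let $m(t)>0$ be bounded and measurable, with $\int_0^\infty m\,dt=\infty$. Suppose $p=\operatorname{softmax}(z)$ and*
$$
\dot z_a=m\,p_a(g_a-\bar g),\qquad g_a=y_a(t)-c(\log(p_a/r_a)),\qquad \bar g=\sum_ap_ag_a .
$$

*(i) For every $a$, $\int_0^\infty m\,p_a\,dt=\infty$.*

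*(ii) If $y(t)\to y$, every limit point of $p(t)$ is a local equilibrium for $y$. Moreover, $g(t)$ tends to the equilibrium vector $G$, $\bar g(t)\to\lambda$, and $\dot z\to0$.*

*Proof.* A change of time reduces to $m=1$.

*Step 1: every token receives infinite total probability.* Let $Z=\sum_ae^{z_a}$ and $\tau(t)=\int_0^tZ^{-1}$. Then
$$
\frac{d}{d\tau}e^{-z_a}=-(g_a-\bar g). \tag{A.1}
$$
Since $g$ is bounded, $e^{-z_a}\le C(1+\tau)$ for some constant $C$. Suppose $\tau(\infty)<\infty$. Then all logits are bounded below. Their sum is constant, so they are also bounded above. Thus $Z$ is bounded and $\tau(\infty)=\infty$, a contradiction. It follows that $\tau(\infty)=\infty$ and
$$
\int_0^\infty p_a\,dt=\int_0^\infty e^{z_a}\,d\tau\ge\int_0^\infty\frac{d\tau}{C(1+\tau)}=\infty .
$$

*Step 2: the flow approaches the rest points.* If $y(t)\to y$, then $\dot z=X(p)+o(1)$, and
$$
\frac d{dt}\Phi(p)=\langle X(p),\dot z\rangle=\|X(p)\|^2+o(1).
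$$
Suppose $\liminf\Phi<\limsup\Phi$. Choose a nondegenerate closed interval $I$ strictly between them that avoids the finitely many rest values of $\Phi$. By compactness, $\|X\|$ is bounded away from zero on $\Phi^{-1}(I)$. At late times $\Phi$ therefore cannot cross $I$ downward, a contradiction. Hence $\Phi(p(t))$ converges.

The path $p(t)$ is Lipschitz and $X$ is uniformly continuous. If $\|X\|$ exceeded a fixed positive number at arbitrarily late times, $\Phi$ would increase by a fixed amount after each sufficiently late such time. So $X(p(t))\to0$.

*Step 3: no token retains a positive advantage.* The limit set is a connected set of rest points. By Lemma A.1, $(G,\bar G)$ is constant on it, so $g$ and $\bar g$ converge. If $\lim(g_a-\bar g)>0$, then (A.1) and $\tau(\infty)=\infty$ would make $e^{-z_a}$ negative. Thus $G_a\le\bar G$ for all $a$ at every limit point, which is the equilibrium condition. ∎

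### A.2 Proof of Theorem 1

Let $d_t(h)$ be the behavior probability of visiting $h$. Define $v_t=\Lambda R$ at the leaves, and recursively
$$
g_a(t)=v_t(ha)-c(\ell_a(t)),\qquad v_t(h)=\sum_aq_t(a\mid h)\,g_a(t),
$$
where $\ell_a(t)$ is the log ratio of token $a$ at $h$. These quantities are uniformly bounded. Conditioning (1) on the history and token cancels the baseline and gives
$$
\dot z_{h,a}=\beta\,d_t(h)\,p_a(g_a-\bar g),\qquad p=\pi_{\theta(t)}(\cdot\mid h). \tag{A.2}
$$

*Step 1: coverage, by forward induction.* We claim that $\int d_t(h)\,dt=\infty$ for all $h$. This is immediate for frozen sampling and at the root. Under lagged sampling, the logits have bounded speed, so $q_t(a\mid h)\ge\kappa\,p_a(t)$ for some $\kappa>0$. Then $d_t(ha)\ge\kappa\,d_t(h)p_a(t)$, and Lemma A.2(i) passes the claim from $h$ to $ha$.

*Step 2: convergence, by backward induction.* Suppose $v_t(ha)\to v(ha)$ for all $a$. Lemma A.2(ii) applies at $h$. For frozen sampling, $v_t(h)\to\sum_aq(a\mid h)G_a=v(h)$. For lagged sampling, $\dot z_h\to0$ implies $q_t(\cdot\mid h)-p(t)\to0$. Hence $v_t(h)\to\lambda=v(h)$.

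*Step 3: range of the values.* If all child values lie in $[0,\Lambda]$, so does $\lambda$. Each $G_a$ equals either $\lambda$ or $y_a+\epsilon_-$, and is at most $\lambda$. Thus $0\le v(h)\le\lambda\le\Lambda$. ∎

## Appendix B. Lower Bounds on the Gain

The function $u_\mu(y)$ is increasing in $y$ and nondecreasing in $\mu$. It satisfies
$$
u_\mu(y+x)=u_\mu(y)+e^{\mu y}u_\mu(x). \tag{B.1}
$$

**Lemma B.1 (Exponents).** *The maxima in (6) exist and are less than one. For $\mu\in(\alpha_-,1)$, the first inequality in (6) fails at some finite $\ell<0$. For the symmetric clip, $\alpha_-=\alpha_+=\alpha$.*

*Proof.* The exponent $\alpha_+$ is the exponent $\alpha_-$ of the reflected cost $\check c(\ell)=-c(-\ell)$. It therefore suffices to consider $\alpha_-$.

If $\mu\le1$ and $c(\ell)\le\ell$, then $u_\mu(c(\ell))\le u_1(\ell)=e^\ell-1$. This covers all $\ell\ge0$. Near zero,
$$
u_\mu(c(\ell))=\ell+\tfrac12(c''(0)+\mu)\ell^2+o(\ell^2).
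$$
So the inequality holds on some interval $[-\eta,0]$ for one sufficiently negative $\mu$, and then for all smaller $\mu$. For $\ell\le-\eta$, we have $u_\mu(c(\ell))\le u_\mu(c(-\eta))\le-1$ once $\mu$ is negative enough.

The valid exponents thus form a nonempty closed half-line. Letting $\ell\to-\infty$ excludes $\mu=1$.

For the clip, $c(\ell)\le\ell$ on $\ell\ge-\epsilon_F$. The remaining condition is $u_\mu(-\epsilon_F)\le-1$, which is $\mu\le\alpha$. ∎

**Lemma B.2 (The value bounds both success probabilities).** *Let $\pi$ be an equilibrium policy with root value $v_0$. Put $\nu=\alpha_+$. Put $\mu=\alpha_-$ for lagged sampling and $\mu=\min(\alpha_-,0)$ for reference sampling. Then*
$$
S(\pi_k)\le\frac{u_\mu(v_0)}{u_\mu(\Lambda)},\qquad 1-S(\pi)\le\frac{u_\nu(\Lambda-v_0)}{u_\nu(\Lambda)} .
$$

*Proof.* At a history $h$, write $p=\pi(\cdot\mid h)$ and $c_a=c(\log(p_a/r_a))$. Definition (6), extended to $\ell=-\infty$ in its first inequality, gives
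$$
\mathbb E_r\,u_\mu(c_a)\le\sum_a(p_a-r_a)=0,\qquad \mathbb E_p\,u_\nu(-c_a)\le\sum_{a:\,p_a>0}(r_a-p_a)\le0. \tag{B.2}
$$
If $p_a>0$, then $v(ha)=\lambda+c_a\ge v(h)+c_a$. By (B.1) and (B.2), $u_\nu(\Lambda-v)$ is a supermartingale along a response drawn from $\pi$. Its terminal value is $u_\nu(\Lambda)(1-R)$, which proves the second bound.

For the first bound, it suffices to show $\mathbb E_r\,u_\mu(v(ha)-v(h))\le0$. Then $u_\mu(v)$ is a supermartingale under $\pi_k$ with terminal value $u_\mu(\Lambda)R$.

Under lagged sampling, $v(ha)-v(h)=c_a-s_a\le c_a$, and (B.2) applies.

Under reference sampling, the increment is $c_a-s_a+\bar s$, where $\bar s=\mathbb E_rs_a$. Since $\mu\le0$, the function $u_\mu$ is concave. Positive slack occurs only where $c_a=-\epsilon_-$. Therefore
$$
\mathbb E_r\,u_\mu(c_a-s_a+\bar s)\le\mathbb E_r\,u_\mu(c_a)+\bar s\big(\mathbb E_re^{\mu c_a}-e^{-\mu\epsilon_-}\big)\le0 .\qquad∎
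$$

**Proof of the lower bounds in Theorems 2 and 3.** By Lemma B.2, $v_0=0$ would contradict $S(\pi_k)>0$, and $v_0=\Lambda$ gives $S(\pi)=1$. Assume $0<v_0<\Lambda$, and define
$$
f_\mu(y)=\log\frac{\int_0^ye^{\mu x}dx}{\int_y^\Lambda e^{\mu x}dx}.
$$
Lemma B.2 says that the gain is at least $-f_\mu(v_0)-f_\nu(\Lambda-v_0)$. We use three facts:
$$
f_\mu(y)+f_\mu(\Lambda-y)=-\mu\Lambda,\qquad f_\mu(y)+f_{-\mu}(\Lambda-y)=0,\qquad -\Lambda\le\partial_\mu f_\mu(y)\le0 .
$$
The first follows from (B.1), and the second from substituting $\Lambda-x$ for $x$. For the third, the derivative is a weighted mean over $[0,y]$ minus a weighted mean over $[y,\Lambda]$.

Lowering both exponents to $\min(\mu,\nu)$ and using the first identity bounds the gain below by $\Lambda\min(\mu,\nu)$. Comparing $\nu$ with $-\mu$ and using the second bounds it below by $\Lambda\min(\mu+\nu,0)$. In either case of the definition of $\gamma$, the gain is at least $\Lambda\gamma(\mu,\nu)$. ∎

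## Appendix C. Matching Constructions

Throughout this appendix, $\Lambda>2(\epsilon_-+\epsilon_+)$. Sampling is lagged or reference unless stated otherwise.

### C.1 Nodes and subtrees with prescribed values

Given $\infty>\ell_1>0>\ell_2\ge-\infty$, set
$$
r_2=\frac{e^{\ell_1}-1}{e^{\ell_1}-e^{\ell_2}},\qquad r_1=1-r_2,\qquad p_i=r_ie^{\ell_i}. \tag{C.1}
$$
Both $r$ and $p$ are distributions, and $r$ has full support. If the two children have values $y+c(\ell_i)$, then $p$ is a local equilibrium with level $y$ and no slack. The node has value $y$ in every regime.

If one of the $c(\ell_i)$ has a unique preimage under $c$, Lemma A.1 shows that $p$ is the only local equilibrium. All numbers sufficiently close to zero have this property.

**Lemma C.1 (Closing subtrees).** *In each of the two regimes, every $y\in[0,\Lambda]$ is the root value of a finite binary tree with a full-support reference.*

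*Proof.* Leaves give the values $0$ and $\Lambda$. Suppose a subtree has value $y'$, and let $0<y<y'$ with $y'-y=c(\ell_1)$ for some finite $\ell_1$. Form a node whose first child is this subtree and whose second child is a failing leaf.

If $y<\epsilon_-$, choose $\ell_2$ with $c(\ell_2)=-y$. Otherwise take $\ell_2=-\infty$. Then (C.1) is a local equilibrium with level $y$, and the second token has slack $\max(y-\epsilon_-,0)$. Under lagged sampling the node has value $y$. Finitely many such steps lead from $\Lambda$ to any value in $(0,\Lambda)$.

Under reference sampling, first consider a node with one successful leaf, of reference probability $\varrho$, and one failing leaf. Since $\Lambda>\epsilon_-+\epsilon_+$, its equilibrium is $(1,0)$. Its value is
$$
\varrho\big(\Lambda-c(-\log\varrho)\big)+(1-\varrho)\epsilon_- .
$$
By continuity, this takes every value $y\in(\epsilon_-,\Lambda)$, and it does so with $\varrho\ge(y-\epsilon_-)/\Lambda$. Starting just above $\epsilon_-$, the preceding steps reach every $y\in(0,\epsilon_-]$, because they have no slack there. ∎

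### C.2 Two misranked branches

**Lemma C.2 (Upper bound on the gain).** *If $y>\epsilon_-$, $\bar y>\epsilon_+$, and $y+\bar y\le\Lambda-\epsilon_--\epsilon_+$, then both $\Gamma_{\rm lag}$ and $\Gamma_{\rm ref}$ are at most*
$$
\log\frac{\int_y^\Lambda e^{\alpha_-x}dx}{\int_{\epsilon_-}^ye^{\alpha_-x}dx}
+\log\frac{\int_{\bar y}^\Lambda e^{\alpha_+x}dx}{\int_{\epsilon_+}^{\bar y}e^{\alpha_+x}dx}. \tag{C.2}
$$

*Proof.* By continuity, we may assume that the constraint on $y+\bar y$ is strict.

*Step 1: a branch with low value and high reference success.* Fix $\mu\in(\alpha_-,1)$. By Lemma B.1, there is a finite $\ell_2<0$ such that $w=-c(\ell_2)\in(0,\epsilon_-]$ satisfies $u_\mu(-w)>e^{\ell_2}-1$. For a large integer $n$, put $\delta=w/n$ and $\ell_1=c^{-1}(\delta)=\delta+O(\delta^2)$. The reference (C.1) then satisfies
$$
r_1u_\mu(\delta)+r_2u_\mu(-w)=\delta\Big(1+\frac{u_\mu(-w)}{1-e^{\ell_2}}\Big)+O(\delta^2)>0. \tag{C.3}
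$$
Move $y$ by at most $\delta$ so that $\Lambda-y$ is a multiple of $\delta$. Build a tree $A$ whose root has label $y$. A node of depth less than $N$ with label $x\in[w,\Lambda)$ gets the reference $r$ and two children, labeled $x+\delta$ and $x-w$. All labels remain in $[0,\Lambda]$.

A node labeled $\Lambda$ is a successful leaf. Every other unexpanded node is replaced by a closing subtree whose value is its label. By backward induction, every label equals its node's value.

Under the reference, the labels perform a random walk. Without the depth limit, this walk leaves $[w,\Lambda)$ almost surely. Let $P$ be the probability that it leaves at $\Lambda$. By (B.1) and (C.3), $u_\mu$ of the stopped walk is a bounded submartingale. Hence $u_\mu(y)\le Pu_\mu(\Lambda)+(1-P)u_\mu(w)$, which gives
$$
\frac P{1-P}\ge\frac{\int_{\epsilon_-}^ye^{\mu x}dx}{\int_y^\Lambda e^{\mu x}dx}. \tag{C.4}
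$$
As $N\to\infty$, the reference succeeds in $A$ with probability at least $P-o(1)$.

*Step 2: a branch with high value and low learner success.* Apply the same choices to the reflected cost $\check c$, an exponent $\nu\in(\alpha_+,1)$, and the starting point $\bar y$. This gives distributions $\check r,\check p$ and steps $\check\delta,-\check w$.

Build a tree $B$ with root label $\Lambda-\bar y$, using $\check p$ as the reference. It has full support because both log ratios are finite. The distribution $\check r$ has costs $(-\check\delta,\check w)$ against this reference, and we let the labels move by these amounts. Expand labels in $(0,\Lambda-\check w]$ up to depth $N$. Label $0$ is a failing leaf, and the other unexpanded nodes are closed as before.

For small $\check\delta$, the unique local equilibrium at every expanded node is $\check r$. Under any output, $\Lambda$ minus the label therefore performs the walk of Step 1 for $\check c$. As $N\to\infty$, the output's odds of failure in $B$ obey (C.4) with $(\nu,\bar y,\epsilon_+)$ in place of $(\mu,y,\epsilon_-)$.

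*Step 3: the first token.* Join $A$ and $B$ at a root, giving $B$ reference probability $\eta$. For every distribution at the root,
$$
G_B\ge\Lambda-\bar y-\epsilon_+>y+\epsilon_-\ge G_A .
$$
By Theorem 1, every output chooses $B$ with probability one. The reference chooses $A$ with probability $1-\eta$. Let $\eta\to0$ and $N\to\infty$, then let the step sizes $\delta,\check\delta$ tend to zero, and finally let $(\mu,\nu)\to(\alpha_-,\alpha_+)$. This gives (C.2). ∎

### C.3 Completing Theorems 2 and 3

*Leading constants.* Fix $\vartheta\in(0,1)$, and take $y=\vartheta\Lambda$ and $\bar y=\Lambda-y-\epsilon_--\epsilon_+$. As $\Lambda\to\infty$, expression (C.2) divided by $\Lambda$ tends to
$$
(1-\vartheta)\big[\max(\alpha_-,0)+\min(\alpha_+,0)\big]+\vartheta\big[\min(\alpha_-,0)+\max(\alpha_+,0)\big].
$$
Its infimum over $\vartheta$ is $\gamma(\alpha_-,\alpha_+)$. This matches Appendix B, except under reference sampling with $\alpha_->0$.

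In that case, replace $A$ by the two-leaf node of value $y$ from Lemma C.1. Its reference success is at least $(y-\epsilon_-)/\Lambda\to\vartheta$. The first term of (C.2) is then replaced by $O(1)$, which gives the constant $\gamma(0,\alpha_+)$. Together with Lemma B.1, this also proves Theorem 2(b).

*Symmetric clip.* Take $y=\bar y=\Lambda/2-\epsilon_F$. Up to $o(1)$, expression (C.2) equals $\alpha\Lambda+2\alpha\epsilon_F$ if $\alpha\ge0$, and $\alpha\Lambda-4\alpha\epsilon_F$ if $\alpha<0$. This proves Theorem 2(a). By (5), $\alpha\ge0$ exactly when $\epsilon_F\ge1$.

*Arbitrary frozen behavior.* Since $\Lambda>2(\epsilon_-+\epsilon_+)$, Step 2 supplies a fixed tree $B$, sampled from its reference, with value above $2\epsilon_-+\epsilon_+$. Every output fails in $B$ with probability at least some $\kappa>0$.

Let $A$ have one successful leaf and one failing leaf. Give the successful leaf reference probability $1-\eta$ and behavior probability $\eta$. Then $v(A)\le\epsilon_-+\eta\Lambda$. Join the two trees as in Step 3. For small $\eta$, their values differ by more than $\epsilon_-+\epsilon_+$, so every output chooses $B$. Thus $S(\pi)\le1-\kappa$, while $S(\pi_k)\ge(1-\eta)^2$. Letting $\eta\to0$ proves $\Gamma_{\rm frozen}=-\infty$.

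*Minimal range.* We have $\gamma(\alpha_-,\alpha_+)\ge0$ exactly when $\alpha_-+\alpha_+\ge0$. In that case put $\mu=\alpha_-$. Then $|\mu|<1$, and the two inequalities in (6) hold with exponents $\mu$ and $-\mu$. Their limits as $\ell\to-\infty$ and $\ell\to+\infty$ give $\int_0^{\epsilon_-}e^{-\mu x}dx\ge1$ and $\int_0^{\epsilon_+}e^{\mu x}dx\ge1$. Inverting these integrals yields
$$
\epsilon_-+\epsilon_+\ge\int_0^1\Big(\frac1{1-\mu x}+\frac1{1+\mu x}\Big)dx\ge2 .\qquad∎
$$

### C.4 Proof of Proposition 5

Measure labels in units of $\delta=1/60$, so $\Lambda$ is 200 units and $\epsilon_F$ is 3 units. Let $\eta=1-0.99e^{-\delta}$, which lies in $(0.026,0.027)$. Use the following nodes.

| Branch | Reference | Equilibrium | Label steps | Start | Expanded labels |
|---|---|---|---|---|---|
| $A$ | $(1-\eta,\eta)$ | $(0.99,0.01)$ | $(+1,-3)$ | 96 | 3 to 199 |
| $B$ | $(0.99,0.01)$ | $(1-\eta,\eta)$ | $(-1,+3)$ | 104 | 1 to 197 |

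The first token has log ratio $\pm\delta$, strictly inside the clip. The second is saturated, since $\log(\eta/0.01)>\epsilon_F$. By Section C.1, the listed equilibria are unique.

Expand each branch to depth 180 and close it by Lemma C.1. Each closing step can lower the value by up to 3 units, so a closing subtree needs depth at most 67. Join the branches with reference probability $0.01$ on $B$. The total depth is at most 248. The value gap is 8 units, which exceeds $2\epsilon_F$, so every output chooses $B$.

The reference in $A$ and the output in $B$ both take the second token with probability $\eta$. Suppose this happens at most 19 times in 180 independent trials. The walk then never retreats more than 57 units from its start, and its net progress reaches $180-4\cdot19=104$. It therefore ends at the successful leaf in $A$, or at the failing leaf in $B$. The complementary event has probability at most
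$$
\binom{180}{20}\eta^{20}\le(9e\cdot0.027)^{20}<10^{-3}.
$$
Hence $S(\pi_k)>0.99\cdot0.999>0.98$ and $S(\pi)<10^{-3}$. ∎

## Appendix D. One-Sided Clipping

**Proof of Theorem 4(a).**

*Step 1: no token is eliminated.* Suppose $\epsilon_-\ge\Lambda$. Consider a local equilibrium with child values in $[0,\Lambda]$. If $p\ne r$, some token has $p_a>r_a$, so $\lambda<\Lambda$. Every token then satisfies
$$
c(\ell_a)\ge y_a-\lambda>-\Lambda\ge-\epsilon_- . \tag{D.1}
$$
Thus $p$ has full support and all slacks vanish. The same is true if $p=r$. The recursions in (4) therefore coincide and do not involve $q$.

*Step 2: stationary policies and convergence.* Suppose a policy is in equilibrium at every history after $h$. The identity $c(\ell_a)=v(h'a)-v(h')$ holds at each such history $h'$ and telescopes along every continuation. Hence the vector $g$ at $h$ in (A.2) equals $G(p)$ for any behavior. The block at $h$ vanishes exactly when $G(p)$ is constant, that is, when $p$ is a local equilibrium. Backward induction identifies the zeros of (1).

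For convergence, repeat Step 2 of Section A.2. Now $g_a(t)\to\lambda$ for every $a$, so $v_t(h)\to\lambda$ whatever $q_t$ is.

*Step 3: necessity.* Suppose $\epsilon_-<\Lambda$. Let $A$ have a successful leaf of reference probability $\varrho$ and a failing leaf. Choose $\varrho<1$ so that $c_0=c(-\log\varrho)$ is less than $\min(\epsilon_-,\Lambda-\epsilon_-)$. The failing token then has slack $s=\Lambda-c_0-\epsilon_->0$. If its behavior probability is $q_2$, we have $\Lambda-v(A)=c_0+q_2s$.

Join a successful leaf and $A$ at a root with uniform reference. For small $q_2$, the value gap is below $\epsilon_-$, so neither root token is eliminated. Every output therefore satisfies $c(\ell_1)-c(\ell_2)=c_0+q_2s$ at the root. Two different small values of $q_2$ give disjoint sets of outputs. ∎

For the remaining parts, let $S_\pi(h)$ be the success probability from $h$, and let $v_0$ be the root value.

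**Proof of Theorem 4(b).** By (D.1), the lower bound of $c_{\rm up}$ is inactive at an equilibrium policy $\pi$. Every token thus satisfies
$$
\ell_a\ge c(\ell_a)=v(ha)-v(h),
$$
with equality whenever $v(ha)-v(h)<\epsilon_F$. Summing along each successful continuation gives
$$
S_\pi(h)\ge e^{\Lambda-v(h)}S_{\pi_k}(h)\ge S_{\pi_k}(h). \tag{D.2}
$$
Put $\Delta=\Lambda-v_0$. If $\Delta\ge\epsilon_F$, the claim follows from (D.2) at the root.

Otherwise, stop each response at its first history with $v(h)\le\Lambda-\epsilon_F$, allowing leaves. Every failing response is stopped, since $\epsilon_F\le\Lambda$. Each token before the stop leaves a history of value above $\Lambda-\epsilon_F$, so it increases the value by less than $\epsilon_F$. No such token is clipped.

The likelihood ratio of a stopped prefix is therefore $e^{v(h)-v_0}\le e^{\Delta-\epsilon_F}$. From that prefix onward, $\pi$ fails no more often than $\pi_k$, by (D.2). Hence
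$$
1-S(\pi)\le e^{\Delta-\epsilon_F}\big(1-S(\pi_k)\big),\qquad S(\pi)\ge e^{\Delta}S(\pi_k).
$$
Dividing shows that the gain is at least $\epsilon_F$. ∎

**Proof of Theorem 4(c).** At a local equilibrium with $p\ne r$, some token has $p_a<r_a$, so $\lambda>0$. A token with $p_a>0$ then has $c(\ell_a)=v(ha)-v(h)<\Lambda$. The upper bound of $c_{\rm low}$ is therefore inactive, and $\ell_a\le v(ha)-v(h)$. This also holds when $p=r$. Summing along each failing continuation in the support of $\pi$ gives
$$
1-S_\pi(h)\le e^{-v(h)}\big(1-S_{\pi_k}(h)\big). \tag{D.3}
$$
If $v_0\ge\epsilon_F$, the claim follows.

Otherwise, stop each response at its first history with $v(h)\ge\epsilon_F$. Every successful response is stopped. Before the stop, every token has $c(\ell_a)\ge v(ha)-v(h)>-\epsilon_F$, so it has positive probability and is unclipped. A stopped prefix thus has likelihood ratio at least $e^{\epsilon_F-v_0}$. By (D.3), $\pi$ succeeds from that prefix at least as often as $\pi_k$.

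Therefore $S(\pi)\ge e^{\epsilon_F-v_0}S(\pi_k)$. Together with (D.3) at the root, this gives a gain of at least $\epsilon_F$. ∎
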